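# Rates and second-order properties of the regenerative bootstrap for null recurrent Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a second moment condition, the Regenerative Block bootstrap is shown to be almost surely valid, with a sharp rate, for every null recurrent Markov chain with an accessible atom. Edgeworth expansions that need no assumption on the tail of the return time are obtained for the sampling and bootstrap distributions. They show that the method is not second-order correct in general, and they lead to a modified procedure whose confidence bounds are.

---

Regenerative bootstrap methods resample the pieces of a Markov trajectory that lie between consecutive visits to an atom. The *Regeneration-based bootstrap* [1, 10] draws as many blocks as were observed. The *Regenerative Block bootstrap* (RBB) [4] draws blocks until their total length exceeds the sample size $n$. For positive recurrent chains, under moment and Cramér conditions, the RBB is second-order correct, whereas the older scheme in its original form is not [4, 5].

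Those results rest on moments of the return time to the atom, as do the related Berry–Esseen bounds [7, 15] and Edgeworth expansions [3, 18]. Recent work on the Markov bootstrap [8, 9] also concerns chains with an invariant probability.

To our knowledge, the only study of these two methods for null recurrent chains is that of Fernández [12], which builds on [2, 17]. He assumes $\beta$-null recurrence, meaning that the tail of the return time is regularly varying with index $-\beta\in(-1,0)$. His main result [12, Theorem 2.1] is that the RBB distribution converges in probability to the normal law. He leaves open the rate of convergence and the existence of Edgeworth expansions [12, Remark 2.1]. His simulations suggest that the RBB is more accurate than the normal approximation.

We strengthen this theorem and answer both questions. Let $T(n)$ be the number of complete blocks.

- Regular variation is not needed, and the convergence is almost sure. If the block sums have $p\ge2$ moments, the distance to the normal law is $o(T(n)^{1/p-1/2})$. The exponent is optimal for $p\ge3$.
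- The sampling and RBB distributions admit one-term Edgeworth expansions. Besides the skewness term, these contain a bias equal to *one half of the block that straddles time $n$*.
- The RBB replaces the two coefficients by quantities that remain random in the limit. Consequently it is in general not second-order correct, in contrast with the positive recurrent case.
- If the mean of a block given its length has a limit, second-order accurate confidence bounds are available. One adds half of a typical long block to the estimator and uses the Regeneration-based bootstrap.

The main tool is the exact identity (6.8) for characteristic functions. It uses the exchangeability of the completed blocks, which also underlies the bias formulas of Glynn and Heidelberger [14], and a differentiation analogous to Russo's formula [21]. For random walks stopped at a boundary, where the sample size is asymptotically deterministic, the effect of stopping on the Edgeworth term was studied by Woodroofe and Keener [22].

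Section 1 presents the expansions for randomly indexed sums. Sections 2 and 3 treat the two bootstrap methods, Section 4 gives examples and Section 5 concludes. The proofs are in Section 6.

## 1. Null recurrent Markov chains and their blocks

### 1.1. Notation and definitions

Let $(X_n)_{n\ge0}$ be a Markov chain with a known accessible atom $\boldsymbol\alpha$, and let $\tau=\inf\{n\ge1:X_n\in\boldsymbol\alpha\}$. We always assume
$$\mathbb P(\tau<\infty)=\mathbb P_{\boldsymbol\alpha}(\tau<\infty)=1,\qquad \mathbb E_{\boldsymbol\alpha}\tau=\infty .$$
Aperiodicity is not required. The visits to $\boldsymbol\alpha$ cut the path into an initial piece, ending at time $\ell_0=\tau$, and i.i.d. blocks $\mathcal B_1,\mathcal B_2,\dots$ of lengths $\ell_1,\ell_2,\dots$. Put
$$T(n)=\#\{k\ge1:\ell_0+\dots+\ell_k\le n\},\qquad u_n=n/\mathbb E_{\boldsymbol\alpha}(\tau\wedge n).$$
The sequence $u_n$ gives the order of $T(n)$. For a $\beta$-null recurrent chain, $u_n\sim(1-\beta)/\mathbb P_{\boldsymbol\alpha}(\tau>n)$. In that case $T(n)/u_n$ converges in law to a multiple of a Mittag-Leffler variable, which has unbounded support [17].

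Let $f$ be integrable for the invariant measure $\pi_{\boldsymbol\alpha}$, normalized by $\pi_{\boldsymbol\alpha}(\boldsymbol\alpha)=1$. The sum $f(\mathcal B_j)$ of $f$ over a block has mean $\mu=\int f\,d\pi_{\boldsymbol\alpha}$. We always assume $0<\sigma^2=\operatorname{Var}f(\mathcal B_1)<\infty$. Set
$$Y_j=(f(\mathcal B_j)-\mu)/\sigma,\qquad Q=\text{law of }(Y_1,\ell_1).$$
When $\kappa=\mathbb EY_1^3$ exists, let
$$p_0(x)=\kappa(1-x^2)/6,\qquad p_1(x)=\kappa(1+2x^2)/6 .$$

We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The set $I_0$ is $\mathbb R$, and $I_1$ is any compact interval of positive length. Ratios with a zero denominator are set to zero. The constants $c,C>0$ may change from line to line.

The second-order results use the following conditions, in which $l$ ranges over the support of $\ell_1$.

- **(NL)** For each $\theta\ne0$ there is $l$ with $|\mathbb E[e^{i\theta Y_1}\mid\ell_1=l]|<1$.
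- **(I)** $\mathbb P(\tau>n)=O(1/u_n)$.
- **(M)** $\sup_l\mathbb E[|Y_1|^3\mid\ell_1=l]<\infty$.

Condition (NL) holds whenever the law of $Y_1$ is not purely discrete. Condition (I) holds if the chain starts in the atom, or at any fixed state of an irreducible countable chain.

### 1.2. Renewal properties

We treat the chain and its bootstrap version together. An *array* consists of integers $t_n\to\infty$ and laws $Q_n$ of a pair $(Y,\ell)$ such that:

- $Q_n\to Q$ weakly;
- $Y$ has mean $0$ and variance $1$ under $Q_n$;
- every length charged by $Q_n$ is charged by $Q$.

In particular, $Y^2$ is uniformly integrable. When working with an array we drop the index $n$, take $(Y_j,\ell_j)$ i.i.d. with law $Q_n$, and write
$$S_k=\sum_{j=1}^kY_j,\qquad L_k=\sum_{j=1}^k\ell_j,\qquad s_k^2=\frac1k\sum_{j=1}^k\Big(Y_j-\frac{S_k}k\Big)^2,$$
$$N=\max\{k\ge0:L_k\le t\},\qquad \nu=N+1,\qquad u=\frac t{\mathbb E(\ell\wedge t)},\qquad \varepsilon=\frac{1+\|Y_\nu\|_3}{\sqrt u}.$$
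Thus $\nu$ is the index of the block that straddles $t$. Tightness of the lengths gives $u\to\infty$.

**Lemma 1.1.** *For every array, $\mathbb P(N<k)\le k/u$, $\mathbb E\nu\le2u$, and $(2u)^{-1/2}\le\mathbb E\nu^{-1/2}\le2u^{-1/2}$. Moreover, for any random variable $\eta$,*
$$\mathbb E\big[(1+|Y_\nu|)\,\nu^{-1/2}|\eta|\big]\le C\varepsilon\,\|\eta\|_{21/2}.\tag{1.1}$$

In particular, the left side of (1.1) is $o(\varepsilon)$ when $\eta$ is bounded and tends to zero in probability.

### 1.3. Expansions for randomly indexed sums

Let $\mathcal G=\sigma(N,L_N,Y_\nu,\ell_\nu)$.

**Lemma 1.2 (Conditional CLT).** *For every array and every $s\in\mathbb R$, $\mathbb E[e^{isS_N/\sqrt N}\mid\mathcal G]\to e^{-s^2/2}$ in probability.*

**Proposition 1.1.** *Consider an array and put $\rho=\mathbb E|Y|^3$.*

*(a) If $\rho=o(\sqrt u)$, then for all large $n$, with $C$ depending only on $Q$,*
$$\sup_x\big|\mathbb P(S_N/\sqrt N\le x)-\Phi(x)\big|\le C\,\frac{\rho+\|Y_\nu\|_3}{\sqrt u}.$$

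*(b) If (NL) holds and $|Y|^3$ is uniformly integrable, then uniformly on $\mathbb R$,*
$$\mathbb P\Big(\frac{S_N}{\sqrt N}\le x\Big)=\Phi(x)+\phi(x)\,\mathbb E\frac{p_0(x)+Y_\nu/2}{\sqrt\nu}+o(\varepsilon).$$

*(c) If (NL) holds and $\mathbb EY^6$ is bounded, then for each $b\in\mathbb R$, uniformly on $I_1$,*
$$\mathbb P\Big(\frac{S_N}{s_N\sqrt N}\le x+\frac b{\sqrt N}\Big)=\Phi(x)+\phi(x)\,\mathbb E\frac{p_1(x)+b+Y_\nu/2}{\sqrt\nu}+o(\varepsilon).$$

*(d) Under the assumptions of (c), for non-random $m=m_n\to\infty$, uniformly on $I_1$,*
$$\mathbb P\Big(\frac{S_m}{s_m\sqrt m}\le x\Big)=\Phi(x)+\frac{\phi(x)p_1(x)}{\sqrt m}+o(m^{-1/2}).$$

Part (d) is a version of a known result [6], recorded in the form needed later.

We now return to the chain. Let $\hat\mu_n$ and $\hat\sigma_n^2$ be the empirical mean and variance of $f(\mathcal B_1),\dots,f(\mathcal B_{T(n)})$. Let $H_{n,0}$ and $H_{n,1}$ be the distribution functions of
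$$\sqrt{T(n)}\,(\hat\mu_n-\mu)/\sigma\qquad\text{and}\qquad \sqrt{T(n)}\,(\hat\mu_n-\mu)/\hat\sigma_n .$$
With $\nu=T(n)+1$, define
$$A_n=\mathbb E\,\nu^{-1/2},\qquad B_n=\tfrac12\mathbb E[Y_\nu\,\nu^{-1/2}],\qquad \varepsilon_n=(1+\|Y_\nu\|_3)\,u_n^{-1/2}.$$

**Theorem 1.1 (Edgeworth expansion).** *We always have $H_{n,0}\to\Phi$ uniformly. Let $i\in\{0,1\}$, and assume (NL), (I) and $\mathbb E|Y_1|^{3+3i}<\infty$. Then, uniformly on $I_i$,*
$$H_{n,i}(x)=\Phi(x)+\phi(x)\{A_np_i(x)+B_n\}+o(\varepsilon_n).$$
*Moreover $A_n\asymp u_n^{-1/2}$, and (M) implies $\varepsilon_n\asymp u_n^{-1/2}$.*

## 2. The regenerative block-bootstrap

The RBB draws independently and uniformly from $\mathcal B_1,\dots,\mathcal B_{T(n)}$. Let $\nu^*$ be the first draw at which the total length exceeds $n$. The first $T^*=\nu^*-1$ blocks are kept. Let $\hat\mu_n^*$ and $\hat\sigma_n^{*2}$ be the empirical mean and variance of their sums.

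Under the conditional probability $\mathbb P^*$ given the data, let $H^*_{n,0}$ and $H^*_{n,1}$ be the distribution functions of
$$\sqrt{T^*}\,(\hat\mu_n^*-\hat\mu_n)/\hat\sigma_n\qquad\text{and}\qquad\sqrt{T^*}\,(\hat\mu_n^*-\hat\mu_n)/\hat\sigma_n^* .$$
The first statistic is the one in [12, Theorem 2.1]. Put
$$\hat Y_j=\frac{f(\mathcal B_j)-\hat\mu_n}{\hat\sigma_n},\qquad D_n=\frac{\max_{j\le T(n)}|\hat Y_j|}{\sqrt{T(n)}} .$$

**Theorem 2.1 (Almost sure validity and rate).** *Under the standing assumptions alone, there is a constant $C$, depending only on $Q$, such that almost surely*
$$\sup_x|H^*_{n,0}(x)-\Phi(x)|\le CD_n\qquad\text{for all large }n.$$
*If $\mathbb E|Y_1|^p<\infty$ for some $p\ge2$, then $D_n=o(T(n)^{1/p-1/2})$ almost surely. In particular, $\sup_x|H^*_{n,0}(x)-H_{n,0}(x)|\to0$ almost surely.*

Section 4.1 shows that this bound is attained. To describe the next order, let $Y^*$ be the value of $\hat Y_j$ for the block selected at draw $\nu^*$, and set
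$$A_n^*=\mathbb E^*(\nu^*)^{-1/2},\qquad B_n^*=\tfrac12\mathbb E^*[Y^*(\nu^*)^{-1/2}],\qquad \varepsilon_n^*=\frac{1+(\mathbb E^*|Y^*|^3)^{1/3}}{\sqrt{T(n)}}.$$

**Theorem 2.2 (Expansion of the RBB).** *Let $i\in\{0,1\}$, and assume (NL) and $\mathbb E|Y_1|^{3+3i}<\infty$. Then almost surely, uniformly on $I_i$,*
$$H^*_{n,i}(x)=\Phi(x)+\phi(x)\{A_n^*p_i(x)+B_n^*\}+o(\varepsilon_n^*).$$

The two expansions have the same form, but their coefficients do not match.

**Theorem 2.3 (Exact order of the error).** *Let $i\in\{0,1\}$, and assume (NL), (I), (M) and $\mathbb E|Y_1|^{3+3i}<\infty$. Then*
$$\sup_{x\in I_i}|H^*_{n,i}(x)-H_{n,i}(x)|=O_{\mathbb P}(u_n^{-1/2}).$$
*Suppose further that the chain is $\beta$-null recurrent, and that either $\kappa\neq0$ or $\liminf_{l\to\infty}\operatorname{Var}(Y_1\mid\ell_1=l)>0$. Then the left side is not $o_{\mathbb P}(u_n^{-1/2})$.*

**Remark 2.1.** Under these assumptions the normal approximation also has error $O(u_n^{-1/2})$, by Theorem 1.1. The RBB therefore does not improve on its order.

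## 3. The regeneration-based bootstrap with a bias correction

Now draw exactly $T(n)$ blocks. Let $q_n^*(\gamma)$ be the conditional $\gamma$-quantile of their studentized mean, centered at $\hat\mu_n$. Let $\bar f_n$ be the average of $f(\mathcal B_j)$ over the $\lceil T(n)^{3/4}\rceil$ longest complete blocks, with ties broken by index. Define
$$\tilde\mu_n=\hat\mu_n+\frac{\bar f_n-\hat\mu_n}{2T(n)} .$$

**Theorem 3.1 (Second-order accurate confidence bounds).** *Assume (NL), (I), (M) and $\mathbb EY_1^{18}<\infty$. Suppose that $\mathbb E[Y_1\mid\ell_1=l]\to y_\infty$ as $l\to\infty$. Then for $\gamma\in(0,1)$ and $z=\Phi^{-1}(\gamma)$,*
$$\mathbb P\Big(\mu\ge\hat\mu_n-\frac{\hat\sigma_nq_n^*(\gamma)}{\sqrt{T(n)}}\Big)=\gamma+\frac{y_\infty}2\phi(z)A_n+o(u_n^{-1/2}),$$
*whereas*
$$\mathbb P\Big(\mu\ge\tilde\mu_n-\frac{\hat\sigma_nq_n^*(\gamma)}{\sqrt{T(n)}}\Big)=\gamma+o(u_n^{-1/2}).$$

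**Remark 3.1.** The procedure uses neither $u_n$ nor a regularity index, and the chain need not have such an index.

## 4. Examples

### 4.1. Sharpness of the rate

Every law of $(f(\mathcal B_1),\ell_1)$ can be realized by a chain on $\{0,1,\dots\}\times\mathbb R$. From the atom $\{0\}\times\mathbb R$, draw $(y,l)$ from that law and jump to $(l-1,y)$. Then decrease the first coordinate by one at each step, and take $f(j,y)=y\,\mathbb I\{j=0\}$.

**Proposition 4.1.** *Let $\mathbb P(\ell_1>l)\sim l^{-\beta}$ with $0<\beta<1$. Let $f(\mathcal B_1)=\ell_1^{\vartheta}+U$, where $0<\vartheta<\beta/3$ and $U$ is an independent uniform variable on $[0,1]$. There are $c,c'>0$ such that, with probability bounded away from zero for large $n$,*
$$H^*_{n,0}(0)-\Phi(0)\ge cD_n\ge c'\,T(n)^{\vartheta/\beta-1/2}.$$

Here $\mathbb E|Y_1|^p<\infty$ whenever $\vartheta/\beta<1/p$. Hence the exponent in Theorem 2.1 cannot be lowered for any $p\ge3$.

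### 4.2. The simple symmetric random walk

Let the chain be the simple symmetric walk on $\mathbb Z$, started at the atom $0$. Then $u_n\asymp\sqrt n$.

**Proposition 4.2.** *(i) If $\sum_x|xf(x)|<\infty$ and (NL) holds, then all the assumptions of Theorem 3.1 hold, and $\mu+\sigma y_\infty=f(0)+2\sum_x|x|f(x)$.*

*(ii) If $f(x)=x^{-2}$ for $x\ne0$ and $f(0)=0$, then uniformly on $I_i$,*
$$H_{n,i}(x)=\Phi(x)+\sigma^{-1}\phi(x)A_n\log n+o(n^{-1/4}\log n).$$
*The RBB error $\sup_{I_i}|H^*_{n,i}-H_{n,i}|$ is $O_{\mathbb P}(n^{-1/4}\log n)$ and is not $o_{\mathbb P}(n^{-1/4}\log n)$.*

Case (ii) is the model simulated in [12]. In that model the bias exceeds the skewness term by a logarithmic factor.

## 5. Conclusions and perspectives

The first-order validity of the RBB does not depend on the tail of the return time. At second order, the RBB does not reproduce the law of the number of blocks or that of the straddling block. Fixing the number of blocks and estimating the bias from many long blocks restores second-order accuracy of coverage.

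Theorem 2.3 concerns the distance between distribution functions, which is the criterion used in [4]. We have not determined the second-order coverage of RBB intervals. The studentized expansions are proved only on compact sets, and the moment orders 6 and 18 have not been optimized. Chains without a known atom are not treated.

## 6. Proofs

### 6.1. Proof of Lemma 1.1

If $N<k$, then $\sum_{j\le k}\ell_j\wedge t\ge t$, so Markov's inequality gives $\mathbb P(N<k)\le k/u$. Wald's identity gives
$$\mathbb E\nu\;\mathbb E(\ell\wedge t)=\mathbb E\sum_{j\le\nu}\ell_j\wedge t\le2t.$$
Jensen's inequality then gives the lower bound on $\mathbb E\nu^{-1/2}$.

Since $\mathbb P(\nu\le y)\le y/u$ for all $y>0$, we have $\mathbb E\nu^{-q}\le u^{-q}/(1-q)$ for $0<q<1$. Finally, (1.1) is Hölder's inequality with exponents $3$, $7/4$ and $21/2$. ∎

### 6.2. Proof of Lemma 1.2

By Lemma 1.1, $\nu/u$ and $u/\nu$ are tight. Kolmogorov's maximal inequality therefore shows, for any centered function $g=g_n$ of a pair, that
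$$N^{-1/2}\sum_{j\le N}g(Y_j,\ell_j)=O_{\mathbb P}(\|g\|_2),\tag{6.1}$$
uniformly in $g$.

*Removing the dependence on the length.* Fix a large $K$ and call a pair *short* if $\ell\le K$. Write $\mathbb E_K$ for expectation given that the pair is short. Let $\bar\ell=\mathbb E_K\ell$, and let $\tilde\ell$ be $\ell$ standardized under $\mathbb E_K$.

For a short pair, let $V$ be the residual in the affine regression of $Y$ on $\ell$ under $\mathbb E_K$. For other pairs put $V=0$. Then $V$ and $Y-V$ are centered and orthogonal, and
$$\mathbb E(Y-V)^2=\mathbb E[Y^2;\ell>K]+\mathbb P(\ell\le K)\big\{(\mathbb E_KY)^2+(\mathbb E_K[Y\tilde\ell])^2\big\}.$$
As $n\to\infty$ this tends to the same expression under $Q$, which we call $e_K$.

We claim that $e_K\to0$ as $K\to\infty$. Under $Q$ we have $\mathbb E_K\ell^2\to\infty$. The bound
$$\mathbb E_K\ell\le M+\{\mathbb P_K(\ell>M)\,\mathbb E_K\ell^2\}^{1/2},$$
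valid for all $M$, gives $\bar\ell^{\,2}=o(\mathbb E_K\ell^2)$. Thus $\tilde\ell\,\mathbb I\{\ell\le K\}$ tends to zero pointwise and is bounded in $L^2(Q)$. It therefore tends to zero weakly in $L^2(Q)$, and the claim follows.

Let $\mathcal G_K$ be generated by $\mathcal G$ together with the positions and lengths of the pairs among the first $N$ that are not short. By (6.1) applied to $Y-V$, it suffices to prove for each fixed large $K$ that
$$\mathbb E\big[e^{is\sum_{j\le N}V_j/\sqrt N}\mid\mathcal G_K\big]\to e^{-s^2(1-e_K)/2}\quad\text{in probability}.\tag{6.2}$$

*Conditioning on the total length.* Given $\mathcal G_K$, the $N'$ short pairs are distributed as i.i.d. short pairs conditioned on their total length $L'$. By (6.1), $N'/N\to Q(\ell\le K)$ in probability, and $(L'-N'\bar\ell)/\sqrt{N'}$ is tight.

We use the classical Fourier argument for conditioned sums; see [16]. For large $n$, the short lengths have the same finite support as under $Q$. Let $h$ be its span, and put $\psi(\theta,z)=\mathbb E_Ke^{i\theta V+iz(\ell-\bar\ell)}$. For $l$ in the lattice carrying $L_k$,
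$$\frac{2\pi\sqrt k}h\,\mathbb E_K\big[e^{is\sum_{j\le k}V_j/\sqrt k};L_k=l\big]=\int_{|z|\le\pi\sqrt k/h}e^{-iz(l-k\bar\ell)/\sqrt k}\,\psi\Big(\frac s{\sqrt k},\frac z{\sqrt k}\Big)^kdz .$$
The variables $V$ and $\ell$ are uncorrelated, and $V^2$ is uniformly integrable. Hence, uniformly in large $n$,
$$\psi(\theta,z)=1-\tfrac12\big(\theta^2\mathbb E_KV^2+z^2\operatorname{Var}_K\ell\big)+o(\theta^2+z^2).$$

For bounded $s$ and small $\eta>0$, the integrand is thus at most $Ce^{-cz^2}$ in modulus on $|z|\le\eta\sqrt k$. On the rest of the range it is exponentially small in $k$, because $|\psi(\theta,z)|\le|\psi(0,z)|+C|\theta|$.

Apply dominated convergence and divide by the same formula with $s=0$. As $n,k\to\infty$, uniformly for bounded $s$ and bounded $(l-k\bar\ell)/\sqrt k$,
$$\mathbb E_K\big[e^{is\sum_{j\le k}V_j/\sqrt k}\mid L_k=l\big]-e^{-s^2\mathbb E_KV^2/2}\to0 .$$
Since $Q(\ell\le K)\,\mathbb E_KV^2\to1-e_K$, this proves (6.2). ∎

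### 6.3. Proof of Proposition 1.1

We use two standard inequalities. Esseen's concentration inequality [19] states that a variable $Z$ with characteristic function $\chi$ satisfies
$$\sup_y\mathbb P(y\le Z\le y+1/T)\le \frac CT\int_0^T|\chi(s)|\,ds.$$
The Fuk–Nagaev inequality [13] states that i.i.d. centered variables with $\mathbb E|V_j|^3\le K$ satisfy
$$\mathbb P\Big(\Big|\sum_{j\le k}V_j\Big|>y\Big)\le Cky^{-3}+2e^{-cy^2/k},$$
with constants depending only on $K$. Combining it with Etemadi's maximal inequality and summing over dyadic ranges gives
$$\mathbb P\Big(\Big|\sum_{j\le k}V_j\Big|>k^{0.7}\text{ for some }k\ge k_0\Big)\le Ck_0^{-1.1}.\tag{6.3}$$

The next lemma is a weak form of Prawitz's inequality [20].

**Lemma 6.1.** *If $\mathbb E|Z|<\infty$ and $T>0$, then, with an absolute constant $C$,*
$$\Big|\mathbb P(Z\le x)-\frac12+\frac1\pi\int_0^T\operatorname{Im}\big(e^{-isx}\chi(s)\big)\frac{ds}s\Big|\le\frac CT\int_0^T|\chi(s)|\,ds .$$

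*Proof.* Take a smooth even function $g$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Put
$$G(y)=\frac12-\frac1\pi\int_0^1g(s)\sin(sy)\,\frac{ds}s.$$
Then $G'$ is an even Schwartz function with integral $-1$, so $|G(y)-\mathbb I\{y\le0\}|\le C/(1+y^2)$. By Esseen's inequality, $\mathbb P(Z\le x)$ and $\mathbb EG(T(Z-x))$ differ by at most the stated bound. Replacing $g$ by $1$ costs at most $T^{-1}\int_0^T|\chi|$. ∎

Let $a$ and $b$ be bounded parameters, possibly depending on $n$. In parts (a) and (b) we take $a=b=0$. Define
$$\zeta_r(y)=ry-ar^2(y^2-1)-br^3,\qquad r_k=k^{-1/2},\qquad Z_k=\sum_{j\le k}\zeta_{r_k}(Y_j).$$
For $v\in[0,1]$, put
$$\chi_{k,v}(s)=\mathbb E\Big[\exp\Big(is\sum_{j\le k}\zeta_{r_{k+v}}(Y_j)\Big)\,\Big|\,L_k\Big].$$

**Lemma 6.2.** *There are $\theta_0,c,C>0$, depending only on $Q$, and nonnegative functions $\xi_k$ of $L_k$ with $\mathbb E\xi_k\le Ce^{-ck}$, such that for large $n$ and $k$,*
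$$|\chi_{k,v}(s)|\le e^{-cs^2}+\xi_k\qquad\text{for }|s|\le\theta_0\sqrt k .$$
*Under (NL), for each $\Theta>\theta_0$ and large $n,k$, the supremum $\xi'_k$ of $|\chi_{k,0}(s)|$ over $\theta_0\sqrt k\le|s|\le\Theta\sqrt k$ satisfies $\mathbb E\xi_k'\le C_\Theta e^{-c_\Theta k}$.*

*Proof.* We first find $d$ and $l$ such that, under $Q$, the event $\{L_d=l\}$ has positive probability and $S_d$ is non-degenerate given this event. If $Y$ is not a function of $\ell$, take $d=1$.

Otherwise $Y=g(\ell)$. The function $g$ is not affine on the support, because $0<\operatorname{Var}Y<\infty=\mathbb E\ell$. Choose support points $l_1<l_2<l_3$ on which $g$ is not affine, and let $d=l_3-l_1$. Compare $d$ copies of $l_2$ with the collection of $l_3-l_2$ copies of $l_1$ and $l_2-l_1$ copies of $l_3$. The two collections have the same size and total length, but different sums of $g$.

Let $W$ and $W'$ be independent, each with the law of $\sum_{j\le d}\{Y_j-ar(Y_j^2-1)\}$ given $L_d=l$. This law has a non-degenerate weak limit as $n\to\infty$ and $r\to0$. Hence $\mathbb P(c_1<|W-W'|<c_2)\ge c_3$ eventually, for some positive constants. For $|\theta|\le\theta_0=1/c_2$ we obtain
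$$1-|\mathbb Ee^{i\theta W}|^2=\mathbb E\{1-\cos\theta(W-W')\}\ge c\theta^2.$$

Split the first $k$ pairs into groups of size $d$ and a remainder, and condition on the total length of each part. By Hoeffding's inequality, at least $ck$ groups have total length $l$, outside an event $\mathcal E_k$ of probability at most $Ce^{-ck}$. Taking $\theta=sr_{k+v}$ and $\xi_k=\mathbb P(\mathcal E_k\mid L_k)$ proves the first claim.

Under (NL), compactness gives $\eta>0$ and finitely many lengths such that each $\theta\in[\theta_0,\Theta]$ satisfies $|\mathbb E_Q[e^{i\theta Y}\mid\ell=l]|\le1-2\eta$ for one of them. Characteristic functions converge locally uniformly. So the bound $1-\eta$ eventually holds for $Y-ar(Y^2-1)$ under $Q_n$. Each of these lengths occurs at least $c_\Theta k$ times, except with exponentially small probability. Conditioning on all the lengths finishes the proof. ∎

We now prove the proposition. Put
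$$\delta=\rho/\sqrt u,\qquad k_0=\lceil\delta^{21/20}u\rceil,\qquad R=\log(1/\delta),\qquad\Omega=\{N\ge k_0\},\qquad w(s)=s(1+s)^2 .$$
Since $\rho\ge1$ and $\delta\to0$, Lemma 1.1 gives
$$\mathbb P(\Omega^c)=o(\delta),\qquad k_0\ge u^{19/40},\qquad \rho\,r_{k_0}(1+R)^3\to0 .$$

Write $\chi_v=\chi_{N,v}$ on $\Omega$. Because $\{N=k\}=\{L_k\le t<L_k+\ell_{k+1}\}$, this is the conditional characteristic function of $\sum_{j\le N}\zeta_{r_{N+v}}(Y_j)$ given $\mathcal G$.

Since $\xi_k$ is independent of $Y_{k+1}$,
$$\mathbb E[\xi_N(1+Y_\nu^2)\log N;\Omega]\le C\sum_{k\ge k_0}e^{-ck}\log k .$$
This is smaller than any power of $1/u$, and the same holds for $\xi'_N$. All terms below that contain $\xi_N$ or $\xi'_N$ are therefore negligible, and we omit them.

**Step 1: reduction to low frequencies.** Define
$$\mathcal J[g]=-\frac1\pi\int_0^R\operatorname{Im}\big(e^{-isx}g(s)\big)\frac{ds}s,\qquad \Psi(s)=\mathbb E[\chi_0(s);\Omega].$$
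Apply Lemma 6.1 conditionally on $\mathcal G$, with $T=\Theta\sqrt N$. Take $\Theta=\theta_0$ in (a), and any fixed $\Theta>\theta_0$ in (b) and (c).

By Lemma 6.2, the error in Lemma 6.1 is at most $C/(\Theta\sqrt N)$. The frequencies between $R$ and $T$ contribute $O(e^{-cR^2})=o(\delta)$. Taking expectations, we get, uniformly in $x$,
$$\big|\mathbb P(Z_N\le x)-\tfrac12-\mathcal J[\Psi]\big|\le \frac C{\Theta\sqrt u}+o(\delta),\tag{6.4}$$
where $C$ depends only on $Q$.

**Step 2: Taylor estimates.** Let $0<s\le R$, $k\ge k_0$ and $r=r_{k+v}$. Set
$$\varphi(r)=\mathbb Ee^{is\zeta_r(Y)},\qquad \lambda_r(y)=\frac{e^{is\zeta_r(y)}}{\varphi(r)},\qquad \Gamma_{k,v}=e^{-s^2/2}\varphi(r)^{-k}.$$
All estimates in this step are uniform in $s$, $k$ and $v$.

In (a), $\log\varphi(r)=-s^2r^2/2+O(\rho s^3r^3)$. Since $kr^2=1+O(r^2)$, it follows that
$$|1-\Gamma_{k,v}|\le C\rho\,r\,w(s)=o(1).\tag{6.5}$$

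In (b) and (c), the first three moments of $\zeta_r(Y)/r$ are $-br^2$, $1-2a\kappa r+o(r)$ and $\kappa+o(1)$. This variable differs from $Y$ by $o(1)$ in $L^3$. By uniform integrability, the third-order Taylor remainder of $\varphi$ is therefore $o(s^3r^3)$. Hence (6.5) sharpens to
$$1-\Gamma_{k,v}=r\,\Pi(s)+o(1)\,r\,w(s),\qquad \Pi(s)=\frac\kappa6(is)^3-a\kappa(is)^2-b(is).\tag{6.6}$$

Let a dot denote differentiation in $r$. In all cases,
$$|\varphi-1|+r|\dot\varphi|\le Cr^2s(1+s),\qquad \dot\lambda_r=\lambda_r\,(is\dot\zeta_r-\dot\varphi/\varphi).$$
Treating $r|y|\le1$ and $r|y|>1$ separately, we obtain
$$|\lambda_r(y)-1-isry|+|r\dot\lambda_r(y)-isry|\le Cw(s)\big\{r^2+r|y|(1\wedge r|y|)+|a|r^2y^2\big\}.\tag{6.7}$$

**Step 3: an exact identity.** Put
$$\Lambda_k(r)=\prod_{j\le k}\lambda_r(Y_j),\qquad M_k(r)=\mathbb E[\Lambda_k(r);N\ge k].$$
Note that $\mathbb E\lambda_r(Y)=1$ and $\mathbb E\dot\lambda_r(Y)=0$. The event $\{N\ge k\}$ depends only on the first $k$ pairs, so
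$$M_k(r)-M_{k+1}(r)=\mathbb E[\Lambda_k(r)\lambda_r(Y_{k+1});N=k].$$
The event $\{N\ge k+1\}$ is symmetric in the first $k+1$ pairs, so
$$\dot M_{k+1}(r)=(k+1)\,\mathbb E[\Lambda_k(r)\dot\lambda_r(Y_{k+1});N\ge k+1]=-(k+1)\,\mathbb E[\Lambda_k(r)\dot\lambda_r(Y_{k+1});N=k].$$
The last equality holds because the same expectation over $\{N\ge k\}$ vanishes.

Insert these formulas into
$$M_k(r_k)-M_{k+1}(r_{k+1})=M_k(r_k)-M_{k+1}(r_k)+\int_{r_{k+1}}^{r_k}\dot M_{k+1}(r)\,dr,$$
and sum over $k\ge k_0$. The sum is finite because $N\le t$. Multiply by $e^{-s^2/2}$ and condition on $\mathcal G$. Writing $r=r_{N+v}$ inside the integral, we get
$$e^{-s^2/2}-\Gamma_{k_0,0}\,\mathbb E[e^{isZ_{k_0}};\Omega^c]=\mathbb E\Big[\chi_0\Gamma_{N,0}\lambda_{r_N}(Y_\nu)-\frac\nu2\int_0^1r^3\chi_v\Gamma_{N,v}\dot\lambda_r(Y_\nu)\,dv;\ \Omega\Big].\tag{6.8}$$

**Step 4: inversion.** Applying $\mathcal J$ to the second term on the left of (6.8) gives $O(\mathbb P(\Omega^c))=o(\delta)$. To see this, write $\Gamma_{k_0,0}=1+(\Gamma_{k_0,0}-1)$. The sine integral is bounded, which handles the first part, and (6.5) handles the second.

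On the right of (6.8), make the replacements
$$\Gamma_{N,0}\lambda_{r_N}(Y_\nu)\ \to\ \Gamma_{N,0}+\frac{isY_\nu}{\sqrt\nu},\qquad \nu r^3\Gamma_{N,v}\dot\lambda_r(Y_\nu)\ \to\ \frac{isY_\nu}{\sqrt\nu}.$$
By (6.5) and (6.7), each error is at most $Cw(s)\Delta$, where
$$\Delta=\frac1\nu+\frac{|Y_\nu|}{\sqrt\nu}\Big\{\Big(1\wedge\frac{|Y_\nu|}{\sqrt\nu}\Big)+o(1)\Big\}+|a|\frac{Y_\nu^2}\nu .$$

We claim that $\mathbb E[\Delta;\Omega]=o(\varepsilon)$. For $\eta>0$, Wald's identity and uniform integrability give
$$\mathbb P(|Y_\nu|>\eta\sqrt u)\le2u\,\mathbb P(|Y|>\eta\sqrt u)\to0.$$
Thus $Y_\nu/\sqrt\nu\to0$ in probability. Inequality (1.1) now handles all of $\Delta$, except its last term on the event $\{Y_\nu^2>\nu\}$. That term occurs only in (c), where its expectation is at most
$$C\sum_{k>k_0}k^{-3}\,\mathbb EY^6=O(k_0^{-2})=o(\varepsilon).$$

Lemma 6.2 supplies the factor $e^{-cs^2}$, and $\int_0^\infty w(s)e^{-cs^2}ds/s<\infty$. Consequently (6.8) becomes
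$$\Psi(s)=e^{-s^2/2}+\mathbb E\Big[\chi_0(1-\Gamma_{N,0})-\frac{isY_\nu}{\sqrt\nu}\Big(\chi_0-\frac12\int_0^1\chi_v\,dv\Big);\Omega\Big]+e(s),\tag{6.9}$$
with $\sup_x|\mathcal J[e]|=o(\varepsilon+\delta)$. Also $\frac12+\mathcal J[e^{-s^2/2}]=\Phi(x)+o(\delta)$.

By (6.5), Lemma 6.2 and (1.1), the middle term of (6.9) is at most $Cw(s)e^{-cs^2}(\delta+\varepsilon)$ in modulus. Together with (6.4), this proves (a).

In (b) and (c) we have $\delta=O(\varepsilon)$. By (6.1), $\sum_{j\le N}\zeta_{r_{N+v}}(Y_j)-S_N/\sqrt N\to0$ in probability. Lemma 1.2 then gives $\chi_v(s)\to e^{-s^2/2}$ in probability for each $s$ and $v$.

Use (1.1) for fixed $(s,v)$, followed by dominated convergence in $(s,v)$, with the domination given by Lemma 6.2. This allows us to replace $\chi_0$ and $\chi_v$ by $e^{-s^2/2}$ in (6.9), at a cost $o(\varepsilon)$ in $\mathcal J[\Psi]$. Next apply (6.6), and remove $\Omega$ by (1.1). We obtain
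$$\tfrac12+\mathcal J[\Psi]=\Phi(x)+\mathcal J\Big[e^{-s^2/2}\,\mathbb E\frac{\Pi(s)-isY_\nu/2}{\sqrt\nu}\Big]+o(\varepsilon).$$

For $j=1,2,3$, $\mathcal J[(is)^je^{-s^2/2}]$ converges uniformly to $-\phi(x)$, $-x\phi(x)$ and $(1-x^2)\phi(x)$, respectively. Since $\Theta$ in (6.4) is arbitrary,
$$\mathbb P(Z_N\le x)=\Phi(x)+\phi(x)\,\mathbb E\frac{p_0(x)+a\kappa x+b+Y_\nu/2}{\sqrt\nu}+o(\varepsilon),\tag{6.10}$$
uniformly in $x$. This proves (b).

**Step 5: studentization.** Let $U_k=\sum_{j\le k}(Y_j^2-1)$, so that $s_k^2=1+U_k/k-(S_k/k)^2$. Note that $k_0^{-1.1}=o(u^{-1/2})$. By (6.3), outside an event of probability $o(u^{-1/2})$, we have $N\ge k_0$ and $|S_N|+|U_N|\le2N^{0.7}$.

On that event, for $x\in I_1$,
$$\Big(x+\frac b{\sqrt N}\Big)s_N=x+\frac b{\sqrt N}+\frac{xU_N}{2N}+O(N^{-0.6}).$$
Fix $\eta>0$. For large $n$, the event in (c) then lies between the events $\{Z_N\le x\}$ with parameters $(x/2,b-\eta)$ and $(x/2,b+\eta)$ in place of $(a,b)$.

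Apply (6.10) along an arbitrary sequence $x_n\in I_1$, and let $\eta\to0$. Since $p_0(x)+\kappa x^2/2=p_1(x)$, this proves (c).

For (d), the characteristic function of $Z_m$ is $\varphi(r_m)^m$. For $0<s\le\log m$, the computation of Step 2 shows that it equals
$$e^{-s^2/2}\{1+r_m\Pi(s)+o(1)\,r_mw(s)\}.$$
For larger $s$, bound it by taking expectations in Lemma 6.2. Lemma 6.1 with $T=\Theta\sqrt m$, followed by $\Theta\to\infty$, gives
$$\mathbb P(Z_m\le x)=\Phi(x)+r_m\phi(x)\{p_0(x)+a\kappa x+b\}+o(r_m).$$
The preceding sandwich argument, with $N$ and $k_0$ replaced by $m$, completes the proof. ∎

### 6.4. Proof of Theorem 1.1

Given $\ell_0=j$, the blocks form the array $Q_n=Q$, $t_n=n-j$. Lemma 1.2 and dominated convergence give the first assertion.

For $j\le n/2$, the corresponding value of $u$ lies in $[u_n/2,u_n]$. The expansions of Proposition 1.1(b) and (c) hold uniformly in these $j$, because $t\ge n/2$. Average them over $j$. By Jensen's inequality, the mean of the conditional $L^3$ norms of $Y_\nu$ is at most $\|Y_\nu\|_3$. The averaged error is therefore $o(\varepsilon_n)$.

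By (I), the event $\{\ell_0>n/2\}$ contributes $O(1/u_n)$ to $H_{n,i}$ and to $A_n$. By Hölder's inequality it contributes $O(\|Y_\nu\|_3u_n^{-2/3})$ to $B_n$. This proves the expansion, and Lemma 1.1 gives $A_n\asymp u_n^{-1/2}$. Under (M), $\|Y_\nu\|_3$ is bounded, because $\nu$ is a function of the lengths. ∎

The same conditioning shows that, under (I), inequality (1.1) and Proposition 1.1(c) with its shift $b$ hold for the chain.

### 6.5. Proof of Theorems 2.1 and 2.2

Let $m=T(n)$, and let $Q_n$ be the empirical law of $(\hat Y_j,\ell_j)_{j\le m}$. By the strong law of large numbers, $Q_n$ and $t_n=n$ form an array for almost every trajectory. For this array $N=T^*$.

The observed blocks have total length at most $n$, so $u\ge m$. Both $\rho$ and $\|Y_\nu\|_3$ are at most $\max_j|\hat Y_j|=D_n\sqrt m$.

If $\mathbb E|Y_1|^p<\infty$, the Borel–Cantelli lemma gives $\max_{j\le m}|Y_j|=o(m^{1/p})$ almost surely. This is the stated bound on $D_n$, and the case $p=2$ gives $D_n\to0$. Proposition 1.1(a) and the first assertion of Theorem 1.1 now yield Theorem 2.1.

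Under the assumptions of Theorem 2.2, the empirical absolute moment of order $3+3i$ converges almost surely to that of $Q$. Hence Proposition 1.1(b) or (c) applies, and $\varepsilon\le\varepsilon_n^*$. ∎

### 6.6. Proof of Theorem 2.3

Write $m=T(n)$ and
$$\omega_j=\mathbb E^*\big[(\nu^*)^{-1/2};\ \text{block }j\text{ is selected at draw }\nu^*\big].$$
Then $B_n^*=\frac12\sum_j\omega_j\hat Y_j$. Lemma 1.1 gives $A_n^*=\sum_j\omega_j\le2m^{-1/2}$.

The weights $\omega_j$, and the law of the index selected at draw $\nu^*$, depend only on the lengths. So (M) gives $\varepsilon_n^*=O_{\mathbb P}(u_n^{-1/2})$ and
$$B_n^*=\tfrac12\sum_j\omega_jY_j+o_{\mathbb P}(u_n^{-1/2})=O_{\mathbb P}(u_n^{-1/2}).$$
By Theorems 1.1 and 2.2, uniformly on $I_i$,
$$H^*_{n,i}-H_{n,i}=\phi\,\{(A_n^*-A_n)p_i+B_n^*-B_n\}+o_{\mathbb P}(u_n^{-1/2}).\tag{6.11}$$
This proves the upper bound.

*The case $\kappa\ne0$.* The functions $\phi p_i$ and $\phi$ are linearly independent on $I_i$. The supremum of the modulus of the main term in (6.11) is therefore at least $c|A_n^*-A_n|$. For a large fixed $K$, we have $A_n^*\le A_n/2$ on $\{m\ge Ku_n\}$. The probability of this event is bounded away from zero, because the Mittag-Leffler law has unbounded support.

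For the remaining case we need a lemma.

**Lemma 6.3.** *For a $\beta$-null recurrent chain, let $\mathcal A_n$ be the event that $4\le m\le Ku_n$ and $\ell_J>n/2$ for some $1\le J\le m$. If $K$ is large, then $\liminf\mathbb P(\mathcal A_n)>0$. On $\mathcal A_n$ we have $\omega_J\ge c/\sqrt m$.*

*Proof.* The events $\{\ell_0+\dots+\ell_{j-1}\le n/4,\ n/2<\ell_j\le3n/4\}$, $j\ge1$, are disjoint. Their probabilities sum to at least
$$\mathbb ET(\lfloor n/4\rfloor)\;\mathbb P(n/2<\ell_1\le3n/4)\ge c,$$
by Lemma 1.1 and regular variation. Since $m\to\infty$ and $m/u_n$ is tight, the first claim follows.

On $\mathcal A_n$, block $J$ appears at least twice among the first $\lfloor m/2\rfloor$ draws with $\mathbb P^*$-probability at least $c$. The other observed blocks have total length at most $n-\ell_J$. Given the positions of $J$, the remaining draws among the first $\lfloor m/2\rfloor$ therefore have expected total length at most $(n-\ell_J)/2$.

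By Markov's inequality, their total is at most $n-\ell_J$ with probability at least $1/2$. In that case draw $\nu^*$ is the second appearance of $J$, and $\nu^*\le m$. ∎

*The case $\kappa=0$.* On $\mathcal A_n$, condition on all the lengths and on all $Y_j$ with $j\ne J$. For large $n$, $Y_J$ has conditional variance at least $c$ and conditional third absolute moment at most $C$.

Apply the Paley–Zygmund inequality to the difference of two conditionally independent copies of $Y_J$. It shows that, for every $y$, the event $\{|Y_J-y|\ge c'\}$ has conditional probability at least $c'$.

Since $\omega_J\ge cu_n^{-1/2}$, we get $|\frac12\sum_j\omega_jY_j-B_n|\ge cu_n^{-1/2}$ with probability bounded away from zero. As $p_i=0$, (6.11) concludes the proof. ∎

### 6.7. Proof of Theorem 3.1

Fix $\eta>0$. Put $m=T(n)$, $k_0=\lceil u_n^{19/40}\rceil$ and $\hat y=(\bar f_n-\hat\mu_n)/\hat\sigma_n$. We show that, outside an event of probability $o(u_n^{-1/2})$,
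$$\big|\sqrt m\,(q_n^*(\gamma)-z)+p_1(z)\big|\le\eta,\qquad|\hat y-y_\infty|\le\eta .\tag{6.12}$$

By Lemma 1.1 and (I), $\mathbb P(m<k_0)=o(u_n^{-1/2})$. Take finitely many functions of $(Y,\ell)$ with finite third moments. By (6.3), their empirical means over the first $m$ blocks are within $m^{-0.3}$ of their expectations, again outside an event of probability $o(u_n^{-1/2})$. We refer to this as the *empirical bound*.

*The quantile.* By Proposition 1.1(d), along any array with bounded sixth moments, the $\gamma$-quantile of the studentized mean of $m_n$ draws is $z-p_1(z)m_n^{-1/2}+o(m_n^{-1/2})$.

Arguing by contradiction, for each $K$ we obtain a weak neighborhood $\mathcal U$ of $Q$ and an integer $m_0$ with the following property. The first inequality in (6.12) holds whenever $m\ge m_0$ and the standardized empirical law lies in $\mathcal U$ and has sixth moment at most $K$.

We may take $\mathcal U$ to be defined by finitely many bounded Lipschitz functions. Apply the empirical bound to these functions and to $Y$, $Y^2$ and $Y^6$. Standardization changes the empirical means of the Lipschitz functions by $O(m^{-0.3})$, and keeps the sixth moment below a fixed $K$. This proves the first inequality.

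*The long blocks.* Choose $l_0$ such that $|\mathbb E[Y_1\mid\ell_1=l]-y_\infty|\le\eta/4$ for $l>l_0$. By the empirical bound for $\mathbb I\{\ell>l_0\}$, the $\lceil m^{3/4}\rceil$ selected blocks are all longer than $l_0$.

Given the lengths, their values $Y_j$ are independent with bounded third moments. By the Marcinkiewicz–Zygmund inequality, their average differs from its conditional mean by more than $\eta/4$ with probability at most
$$Cm^{-9/8}\le Ck_0^{-9/8}=o(u_n^{-1/2}).$$
The empirical bound also controls $\hat\mu_n$ and $\hat\sigma_n$, so the second inequality in (6.12) follows.

*Coverage.* Let $W_n=\sqrt m(\hat\mu_n-\mu)/\hat\sigma_n$. The second event in the theorem is $\{W_n+\hat y/(2\sqrt m)\le q_n^*(\gamma)\}$. Under (6.12), it lies between the two events
$$\big\{W_n\le z+(b\pm2\eta)/\sqrt m\big\},\qquad b=-p_1(z)-y_\infty/2 .$$
By the remark after the proof of Theorem 1.1, their probabilities are
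$$\gamma+\phi(z)\{B_n-y_\infty A_n/2\pm2\eta A_n\}+o(u_n^{-1/2}).$$

The renewal theorem for infinite mean gives $\mathbb P(X_n\in\boldsymbol\alpha)\to0$ [11]. Hence $\ell_\nu\to\infty$ in probability. Conditioning on the lengths and using (1.1), we obtain
$$B_n=y_\infty A_n/2+o(u_n^{-1/2}).$$
Letting $\eta\to0$ proves the second formula of the theorem. The first follows in the same way with $b=-p_1(z)$. ∎

### 6.8. Proof of Proposition 4.1

Theorem 2.2 applies with $i=0$. Almost surely, for large $n$, we have $-C\le\hat Y_j\le Cn^\vartheta$ for all $j\le m=T(n)$. On the event $\mathcal A_n$ of Lemma 6.3 we also have $\hat Y_J\ge cn^\vartheta$. Thus, on that event,
$$B_n^*\ge\frac{cn^\vartheta-C}{\sqrt m},\qquad A_n^*\le\frac2{\sqrt m},\qquad\varepsilon_n^*\le \frac{Cn^\vartheta}{\sqrt m},\qquad D_n\asymp\frac{n^\vartheta}{\sqrt m}.$$
The expansion at $x=0$ gives the first inequality. The second follows from $m\le Cn^\beta$. ∎

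### 6.9. Proof of Proposition 4.2

For $x\ne0$, let $V_x$ count the visits to $x$ in a block. For $j\ge1$ put
$$h_x(j)=\mathbb P_x(\tau=j),\qquad g_x(j)=\mathbb P_x(X_j=x,\tau>j).$$
The Markov property, time reversal and $h_x*h_x=h_{2x}$ give
$$\mathbb E\Big[\binom{V_x}q;\ \ell_1=l\Big]=\big(h_{2x}*g_x^{*(q-1)}\big)(l).$$
The hitting time theorem and the reflection principle give
$$h_{2x}(j)=\frac{2|x|}j\mathbb P_0(X_j=2x)\le \frac{C|x|}{j^{3/2}},\qquad g_x(j)=\mathbb P_0(X_j=0)-\mathbb P_0(X_j=2x)\le \frac{Cx^2}{j^{3/2}}.$$
Also $\sum_jh_{2x}(j)=1$ and $\sum_jg_x(j)=2|x|-1$. For even $l$, $\mathbb P(\ell_1=l)=\mathbb P_0(X_l=0)/(l-1)\asymp l^{-3/2}$.

In each term of the convolution, some argument is at least $l/q$. It follows that
$$\mathbb E[V_x^q\mid\ell_1=l]\le C_q|x|^q,\qquad \mathbb E[V_x\mid\ell_1=l]=2|x|\,\frac{l-1}l\,\frac{\mathbb P_0(X_l=2x)}{\mathbb P_0(X_l=0)}.\tag{6.13}$$
Since $f(\mathcal B_1)=f(0)+\sum_{x\ne0}f(x)V_x$, Minkowski's inequality and dominated convergence prove (i).

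For (ii), consider the excursion that goes straight up to $k\ge3$ and straight back. Replacing its peak by $k-2$ preserves its length and changes its sum by $(k-2)^{-2}-k^{-2}$. These differences are nonzero and tend to zero, so (NL) holds.

Use (6.13), the fact that $V_x=0$ for $|x|>\ell_1$, and a split of the sum at $|x|=\sqrt l$. This gives
$$\mathbb E[f(\mathcal B_1)^q\mid\ell_1=l]\le C_q\log^ql,\qquad\mathbb E[f(\mathcal B_1)\mid\ell_1=l]=2\log l+O(1).$$
In particular, $Y_1$ has moments of all orders.

By the Dynkin–Lamperti theorem [11], $\ell_\nu/n$ has a limit law on $(0,\infty)$. Moreover,
$$\mathbb P(\ell_\nu>y)\le\mathbb E\nu\;\mathbb P(\ell_1>y)\le C\sqrt{n/y}.$$
Hence $\log\ell_\nu/\log n\to1$ in every $L^q$. Conditioning on the lengths and using Hölder's inequality gives
$$\varepsilon_n=O(n^{-1/4}\log n),\qquad B_n\sim\sigma^{-1}A_n\log n.$$
Theorem 1.1 now gives the stated expansion.

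The observed blocks have length at most $n$. As in Section 6.6, $\varepsilon_n^*$ and $B_n^*$ are therefore $O_{\mathbb P}(n^{-1/4}\log n)$, and uniformly on $I_i$,
$$H^*_{n,i}-H_{n,i}=\phi\,\Big(\tfrac12\sum_j\omega_jY_j-B_n\Big)+o_{\mathbb P}(n^{-1/4}\log n).$$
Given the lengths, $\sum_j\omega_j|Y_j|$ has mean at most $C\log n/\sqrt{T(n)}$. For a large fixed $K$, on $\{T(n)\ge Ku_n\}$ this sum is at most $B_n$ with conditional probability at least $1/2$. That event has probability bounded away from zero, which proves the last assertion. ∎
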